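# A SHARP THRESHOLD FOR PEAKING WHEN THE LIKELIHOOD CHOOSES THE MODAL INTERVAL

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Wegman [15] estimates a unimodal density with unknown mode by maximizing the likelihood over the unimodal densities whose modal interval has length at least $\epsilon$. The restriction is meant to curb "peaking," the tall narrow spike that Robertson's estimate [11] shows at the mode. Since $\epsilon$ is fixed in advance, the estimate converges to a flattened version of the density. We ask whether the likelihood can choose $\epsilon$.

It cannot do so unaided, because the largest likelihood product $L_n(\epsilon)$ grows like $1/\epsilon$ as $\epsilon\to0$. The simplest remedy that respects changes of location and scale is to maximize
$$\epsilon^{a}L_n(\epsilon),$$
where $a>1$ does not depend on the sample size. The outcome depends on how $a$ compares with
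$$a_*=\tfrac{3\sqrt3}{2}=2.598\ldots$$
Let the true density $f$ be bounded and unimodal, with mode $M$ and height $h=f(M)$.

1. Let $a>a_*$. The height of the estimate converges in probability to $h$, and the estimate is uniformly consistent if $f$ is continuous (Theorem 4.1).
2. Let $a>a_*$, and let $h-f(x)$ be of exact order $|x-M|^\beta$ near $M$. The chosen length is then of exact order $n^{-1/(2\beta+1)}$. The center mode has error $O_P(n^{-1/(2\beta+1)})$ and the height has error $O_P(n^{-\beta/(2\beta+1)})$. If instead $f$ has a flat top, the height has error $O_P(n^{-1/2})$ (Theorem 4.2).
3. Let $1<a<a_*$, and let $f$ be Hölder continuous on the interior of its support. The modal interval then holds only $O_P(1)$ observations, and the height overshoots $h$ by an amount bounded away from zero in probability (Theorem 5.1).

The case $a=a_*$ is left open.

The closest earlier work is that of Woodroofe and Sun [16], who remove the peak of a decreasing density estimate by penalizing its height, and of Meyer [9], who uses a penalty when the mode is unknown. Kulikov and Lopuhaä [8] instead evaluate the estimate at a small distance from a known mode, and Bickel and Fan [3] group the data. These methods involve a smoothing sequence. Sun and Woodroofe [14] choose one from the data when the order of the peak is given.

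In unimodal regression, Shoung and Zhang [13] show that least squares locates the mode at the optimal rate up to a logarithmic factor. Arias-Castro, Qiao and Zheng [2] show that $n^{-1/(2\beta+1)}$ is the minimax rate for the mode of a density, and attain it by refining histograms. Here one likelihood estimate of the whole density, with $a=3$ for instance, gives the rates above for both mode and height. It does so for every $\beta$, with no smoothing sequence and no logarithmic loss.

Penalties logarithmic in the scale are used in testing by Dümbgen and Spokoiny [5]. The idea of a minimal penalty comes from Birgé and Massart [4]. The way $a_*$ is found in Section 3, by a first moment and an embedded branching process, comes from the theory of branching random walks; see Kingman [7].

Throughout, $|I|$ is the length of an interval $I$, and a unimodal function is taken equal to the larger of its one-sided limits. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

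**2. The estimate.** Let $y_1,\dots,y_n$ be a sample from $f$, with $n>a>1$. Let $N(I)$ be the number of observations in $I$, and let $F(I)=\int_I f$. For $t>0$ and a compact interval $J$, put
$$Z_t(I)=N(I)-nt|I|,\qquad X_t(J)=\max\Big\{0,\ \max_{I\supset J}Z_t(I)\Big\},$$
where $I$ ranges over compact intervals.

We use the description of the maximum likelihood estimate by its level sets; see Polonik [10]. For an integrable unimodal function $g\ge0$,
$$\sum_i\log g(y_i)-n\int g=\int_0^\infty\big(Z_t([g\ge t])-n1_{t\le1}\big)\frac{dt}t. \tag{2.1}$$
If $|J|>0$ and $g$ attains its maximum throughout $J$, then (2.1) is at most
$$Q(J)=\int_0^\infty\big(X_t(J)-n1_{t\le1}\big)\frac{dt}t .$$
Let $I_t$ be the largest interval containing $J$ with $Z_t(I_t)=X_t(J)$, or the empty set if there is none. The identity $Z_t(I\cup I')+Z_t(I\cap I')=Z_t(I)+Z_t(I')$ shows that $I_t$ is well defined and decreases in $t$. So the $I_t$ are the level sets of a step function that attains $Q(J)$. Comparison with its multiples shows that this function is a density. It is Wegman's estimate for the modal interval $J$, and its likelihood product is $e^{Q(J)+n}$.

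**Definition.** Let $\hat J$ be a measurably chosen maximizer of $Q(J)+a\log|J|$, and let $\hat f$ be the corresponding density. Write $\hat\epsilon=|\hat J|$, $\hat k=N(\hat J)$ and $\hat h=\max\hat f$. From now on $I_t=[\hat f\ge t]$.

Thus $\hat f$ maximizes, over unimodal functions $g$,
$$\Lambda(g)=\sum_i\log g(y_i)-n\int g+a\log|J_g|,\qquad J_g=[g=\max g].$$
We have $J_{\hat f}=\hat J$, since a longer top would give a larger value. Hence $\hat h=\hat k/(n\hat\epsilon)$. For every compact interval $B$ of positive length,
$$Q(\hat J)-Q(B)\ge a\log(|B|/\hat\epsilon). \tag{2.2}$$

**Lemma 2.1.** *If the observations are distinct, a maximizer exists. Moreover $\hat k>a$, both endpoints of $\hat J$ are observations, and*
$$\hat f\le\hat h\,(1-a/\hat k)\quad\text{outside }\hat J. \tag{2.3}$$

*Proof:* We have $X_t(J)\le1$ for large $t$, and $X_t(J)=0$ for $t\ge1/|J|$. So $Q(J)\le\log(1/|J|)+O(1)$ for short $J$, and $Q(J)\le-n\log|J|$ for long $J$. Also $Q$ is continuous, and it tends to $-\infty$ as $J$ moves away from the sample. This gives existence.

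Let $h'$ be the value of $\hat f$ just beyond one end of $\hat J$. Extending the top there by a small amount $\delta$ changes $\Lambda$ by $a\log(1+\delta/\hat\epsilon)-n(\hat h-h')\delta$. Thus $n\hat\epsilon(\hat h-h')\ge a$, which is (2.3). If $\hat k<n$, then $h'>0$ on some side, so $\hat k>a$. If $\hat k=n$, this holds by assumption.

Suppose an endpoint is not an observation. Move it slightly, and give the top step and the adjacent step their empirical heights. As a function of the length $\epsilon$ of the top, $\Lambda$ is a constant plus $(a-\hat k)\log\epsilon-k'\log(\ell-\epsilon)$, with $k'\ge0$ and $\ell$ fixed. This is strictly convex, so it has no interior maximum. This completes the proof.

By equivariance, we take $M=0$ and $h=1$ in the remaining proofs.

**Lemma 2.2.** *Let $a>1$ and let $f$ be bounded and unimodal.*

i. *If $B_0$ is a compact interval in the interior of $[f>t]$, then $P(\hat f\ge t\text{ on }B_0)\to1$.*

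ii. *$\int|\hat f-f|\to0$ in probability.*

iii. *Any given neighborhood of $[f=h]$ contains $\hat J$ with probability tending to one.*

*Proof:* Let $t>0$. Choose $\eta>0$ with $t+2\eta<1$ such that $f\ge t+2\eta$ within distance $\eta$ of $B_0$. Put $e_s=\int(f-s)_+$. Choose $\lambda\in(t+\eta,1)$ with $\int_\lambda^1e_s\,ds/s<\eta^3/2$, and an interval $B$ of positive length in the interior of $[f\ge\lambda]$.

Fix a small $p>0$. With probability tending to one, more than $pn$ observations lie on each side of $B$, all spacings exceed $n^{-3}$, and
$$\Delta=\sup_I|N(I)-nF(I)|\le n^{2/3}.$$
We work on this event. We have $X_s(\hat J)\le ne_s+\Delta$ for all $s$, and $X_s(B)\ge ne_s-\Delta$ for $s\le\lambda$.

Since $e_s\to1$ as $s\to0$, there is a fixed $s_0<t$ such that $X_s(B)\ge(1-p)n\ge n/2$ for $s\le s_0$. An interval that does not contain $B$ holds fewer than $(1-p)n$ observations. Hence $X_s(\hat J)\le X_s(B)$ for $s\le s_0$. If $\hat\epsilon>s_0^{-2}$, then, since $X_s(\hat J)=0$ for $s\ge1/\hat\epsilon$, we get $Q(\hat J)-Q(B)\le-\frac n4\log\hat\epsilon$. This contradicts (2.2) for large $n$, so $\hat\epsilon\le s_0^{-2}$. Also $X_s(\hat J)\le1$ for $s\ge n^3$, whence
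$$\int_1^\infty X_s(\hat J)\frac{ds}s+a\log\hat\epsilon\le3\Delta\log n+C .$$

Suppose $\hat f<t$ somewhere on $B_0$. For $t\le s\le t+\eta$, the interval $I_s$ then misses an interval of length $\eta$ on which $f-s\ge\eta$. So $X_s(\hat J)\le ne_s-n\eta^2+\Delta$ for these $s$. Collecting the bounds,
$$Q(\hat J)-Q(B)+a\log\hat\epsilon\le-n\eta^3/2+o(n),$$
contrary to (2.2). This proves i.

By i, $(f-\hat f)_+\to0$ in probability at each continuity point of $f$. Both functions are densities, so ii follows by dominated convergence.

Finally, let $M_+$ be the right endpoint of $[f=1]$, let $\eta>0$, and choose $t$ with $f(M_++\eta)<t<1$. If $\hat J$ reaches beyond $M_++2\eta$, then i and unimodality give $\hat f\ge t$ on $[M_++\eta,M_++2\eta]$. By ii, this has probability tending to zero. The left side is treated in the same way. This completes the proof.

We shall also need a standard deviation bound. Fix $K\ge1$. For $D>0$ and $0<\rho\le1$, let $\mathcal G(D,\rho)$ be the event that
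$$|N(I)-nF(I)|\le\rho n\max(D,|I|)\quad\text{for every interval }I\text{ meeting }[-KD,KD].$$
Then, with constants depending only on $K$,
$$P(\mathcal G(D,\rho)^c)\le Ce^{-c\rho^2nD}. \tag{2.4}$$
Indeed, since $f\le1$, the maximal form of Bernstein's inequality (see [12]) shows that the deviation on some subinterval of $[-u,u]$ exceeds $\rho nu/(2K+2)$ with probability at most $Ce^{-c\rho^2nu}$. Now sum over $u=2^i(K+1)D$, $i\ge0$. The same bound holds for a Poisson process of rate $n$, with $F(I)=|I|$.

**3. The likelihood gained by a peak.** In this section we find how much likelihood a peak can gain from homogeneous noise. For a configuration of points with counting measure $N$, put
$$x_t(J)=\max\Big\{0,\ \sup_{I\supset J}\big(N(I)-t|I|\big)\Big\},\qquad G(J,u)=\int_u^\infty x_t(J)\frac{dt}t .$$
By (2.1), $G(J,u)$ is the gain from the best peak that stands on the level $u$ and is flat on $J$.

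We use the following theorem of Abramson and Pitman [1]. Let $S_m$ be a random walk with a continuous step distribution, stopped at an independent time $\nu$ with $P(\nu\ge m)=q^m$. Then the lengths and increments $(m_i,s_i)$ of the faces of its concave majorant form a Poisson process with intensity
$$m^{-1}q^mP(S_m\in ds). \tag{3.1}$$
Note that $\max_{0\le m\le\nu}(S_m-um)=\sum_i(s_i-um_i)_+$ for every $u$.

For a standard normal variable $V$ and $\theta<1$, put
$$\psi(\theta)=2E\big(e^{\theta V_+^2/2}-1\big)=(1-\theta)^{-1/2}-1 .$$
The function $\theta\psi'(\theta)-\psi(\theta)$ increases on $(0,1)$ and equals $1$ at $\theta=2/3$. At that point,
$$\psi'(\theta)=\frac{1+\psi(\theta)}\theta=a_*. \tag{3.2}$$

**Theorem 3.1.** *Let $b>a_*$. For a Poisson process of rate one, and all $T\ge1$ and $r\ge0$,*
$$P\big(G(J,1+T^{-1/2})>b\log(T/|J|)+r\ \text{ for some }J\subset[0,T]\big)\le Ce^{-cr},$$
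*where $c$ and $C$ depend only on $b$.*

*Proof:* Put $\theta=2/3$, $\psi=\psi(\theta)$ and $t_0=1+T^{-1/2}$. Fix $0<\delta<\theta(b-a_*)$. For $T^{-1/2}\le s\le\infty$, let
$$G_s(y)=\int_{t_0}^{1+s}x_t(\{y\})\frac{dt}t .$$
We first show that
$$Ee^{\theta G_s(y)}\le C\big(T\min(s^2,1)\big)^{\psi+\delta}. \tag{3.3}$$

As a process in $t$, $x_t(\{y\})$ is the sum of two independent copies of $\max_{m\ge0}(m-tS_m)$, where $S_m$ is a sum of $m$ standard exponential variables. Apply (3.1) to $-S_m$, use the exponential formula for Poisson processes, and let $q\uparrow1$. This gives
$$\log Ee^{\theta G_s(y)}=\sum_{m\ge1}\frac2mE\big(e^{\theta\gamma_m}-1\big),\qquad\gamma_m=\int_{t_0}^{1+s}(m-tS_m)_+\frac{dt}t .$$
Let $\varphi(u)=u-1-\log u$ and $Y_m=m\varphi(S_m/m)1_{S_m<m}$. Then $\gamma_m\le Y_m$, and Chernoff's bound gives $P(Y_m>z)\le e^{-z}$. We divide the sum into three ranges.

For $m>T$, the event $\gamma_m>0$ implies $Y_m\ge m\varphi(1/t_0)\ge m/(8T)$. These terms are at most $Cm^{-1}e^{-cm/T}$, and their sum is bounded.

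For $m\le s^{-2}$, use $\gamma_m\le s(m-S_m)_+$ and $P(m-S_m>z\sqrt m)\le e^{-z^2/2}$. These terms are at most $Cs/\sqrt m$, and their sum is bounded.

For the remaining $m$, note that $Y_m$ converges in law to $V_+^2/2$. By uniform integrability, $2E(e^{\theta Y_m}-1)\to\psi$. So these terms sum to at most $(\psi+\delta)\log(T\min(s^2,1))+C$. This proves (3.3).

Now let $j\ge0$, $\epsilon_j=Te^{-j-1}$ and $u=j+r+1$. Consider the intervals $J\subset[0,T]$ with $\epsilon_j<|J|\le e\epsilon_j$. For a large constant $C_1$, take $s=(C_1u/\epsilon_j)^{1/2}$ if this is at most one, and $s=\infty$ otherwise. In both cases $T\min(s^2,1)\le Cue^j$.

If $s\le1$, apply the Poisson form of (2.4) around $O(e^j)$ equally spaced points. Outside an event of probability $Ce^{j-2u}$, it gives $x_t(J)=0$ for all these $J$ and all $t>1+s$. If $s=\infty$, no event need be excluded. Thus $G(J,t_0)\le G_s(y)$ for every $y\in J$, and
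$$\epsilon_je^{\theta G(J,t_0)}\le\int_0^Te^{\theta G_s(y)}\,dy .$$
By Markov's inequality and (3.3), the probability that one of these intervals has $G(J,t_0)>bj+r$ is at most
$$Ce^{j-2u}+Cu^{\psi+\delta}e^{(1+\psi+\delta-\theta b)j-\theta r}.$$
By (3.2), $1+\psi+\delta-\theta b<0$. Summing over $j$ completes the proof.

The next theorem shows that $a_*$ cannot be lowered.

**Theorem 3.2.** *Let $0<b<a_*$. There are integers $R\ge2$ and $k_0$, and a number $p>0$, with the following property. If $d\ge0$ is an integer and $k\ge k_0R^d$ independent uniform points are placed in $[0,1]$, then with probability at least $p$ some $J\subset[0,1]$ of length $R^{-d}$ satisfies*
$$G(J,k)\ge bd\log R .$$

*Proof:* Divide $[0,1]$ into $R$ equal bins, with counts $k_1,\dots,k_R$. Define $\bar x_t(i)$ as $x_t$ of bin $i$, but allowing only unions of bins for $I$. Call bin $i$ *good* if
$$Rk_i>k+\sqrt{kR}\qquad\text{and}\qquad\int_k^{k+\sqrt{kR}}\bar x_t(i)\frac{dt}t>b\log R .$$
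This depends only on the counts. We claim that, for suitable $R$ and $k_0$, the expected number of good bins is at least $2$ whenever $k\ge k_0$.

Let $V_1,\dots,V_R$ be independent standard normal variables with average $\bar V$. Substitute $t=k+u\sqrt{kR}$ and apply the central limit theorem. As $k\to\infty$, the lower limit of the probability that bin $i$ is good is at least the probability that
$$V_i-\bar V>1\qquad\text{and}\qquad\int_0^1\max_{l\le i\le m}\sum_{j=l}^m(V_j-\bar V-u)\,du>b\log R. \tag{3.4}$$

Choose $0<\theta<2/3$ and a small $\delta>0$ with $(1-4\delta)\psi'(\theta)>b$. Let $R/4<i\le3R/4$ and $u_0=R^{-1/2+\delta}$. Consider the two random walks with steps $V_{i+1},V_{i+2},\dots$ and $V_{i-1},V_{i-2},\dots$, extended by further independent steps. Stop them at independent geometric times with $q=1-R^{-1+\delta}$. Outside an event whose probability is smaller than any power of $R$, both times are at most $R/4$ and $|\bar V|\le u_0$.

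If in addition $V_i>2$, the first condition in (3.4) holds. The integral in (3.4) is then at least the sum, over the faces $(m,z\sqrt m)$ of both concave majorants, of
$$\int_{u_0}^1(z\sqrt m-um)_+\,du=\int_{u_0\sqrt m}^{\sqrt m}(z-v)_+\,dv .$$
Keep only the faces with $R^\delta\le m\le R^{1-3\delta}$. By (3.1), their values $z$ form a Poisson process whose intensity is $(2(1-4\delta)+o(1))\log R$ times the standard normal law. This process is independent of $V_i$. Each face contributes at least
$$\gamma_R(z)=\int_{R^{-\delta/2}}^{R^{\delta/2}}(z-v)_+\,dv,$$
which increases to $z_+^2/2$ as $R\to\infty$.

Multiply the intensity by $e^{\theta z_+^2/2}$. Under the new law, Chebyshev's inequality shows that $\sum\gamma_R(z)/\log R$ tends in probability to $(1-4\delta)\psi'(\theta)>b$. Likewise, the log likelihood ratio of the new law to the old, divided by $\log R$, tends to
$$\kappa=(1-4\delta)\big(\theta\psi'(\theta)-\psi(\theta)\big)<1 .$$
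Hence (3.4) has probability at least $R^{-\kappa-o(1)}$. Summing over $i$, and taking first $R$ and then $k_0$ large, proves the claim.

We now prove the theorem with $p=2/R^2$, by induction on $d$. The case $d=0$ is trivial. Given the counts, the points in the bins are independent and uniform. A good bin has $k_i\ge k_0R^{d-1}$ points. After rescaling, the induction hypothesis shows that with probability at least $p$ it contains an interval $J$ of length $R^{-d}$ with $G(J,Rk_i)\ge b(d-1)\log R$, using only its own points. The levels between $k$ and $Rk_i$ add at least $b\log R$. If $\nu\le R$ is the number of good bins, the probability of success is therefore at least
$$E\big(1-(1-p)^\nu\big)\ge pE\nu-p^2R^2/2\ge p .$$
This completes the proof.

**4. Convergence when $a>a_*$.** Fix $b$ with $a_*<b<a$. In the next two lemmas $K\ge1$ is fixed, and constants may depend on it. The first lemma shows that, at levels well below the density on an interval, nothing is lost by putting the mode in that interval.

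**Lemma 4.1.** *Let $A\subset[-KD,KD]$ be an interval of length $D$ on which $f\ge\lambda$, and let $B$ be its closed middle third. On $\mathcal G(D,\rho)$, for $0<t\le\lambda-12K\rho$ and every $J\subset[-KD,KD]$,*
$$X_t(J)\le X_t(B)\qquad\text{and}\qquad X_t(B)\ge nD(\lambda-t)/4 .$$

*Proof:* Every subinterval of $A$ of length at least $D/3$ has
$$Z_t\ge nD\big((\lambda-t)/3-\rho\big)\ge nD(\lambda-t)/4\ge\rho nD. \tag{4.1}$$
This gives the second assertion. For the first, let $I\supset J$. We show that $Z_t(I)\le X_t(B)$.

If $I$ meets $B$, extend it to the end of $A$ on each side where it fails to cover $B$. By (4.1), this does not decrease $Z_t$.

Otherwise, suppose that $I$ lies to the right of $B$. Let $I'$ run from the left end of $A$ up to, but not including, the left end of $I$. If $Z_t(I')\ge0$, then $Z_t(I)\le Z_t(I'\cup I)\le X_t(B)$.

If $Z_t(I')<0$, then $\int_{I'}(f-t)<2KD\rho$, since $|I'|\le2KD$. The first two thirds of $A$ contribute at least $8KD\rho$ to this integral. So $f\le t-\rho$ at some point of $I'$ to the right of $B$. By unimodality, $f\le t-\rho$ on $I$. Therefore
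$$Z_t(I)\le-\rho n|I|+\rho n\max(D,|I|)\le\rho nD\le Z_t(B).$$
This completes the proof.

Define $X_t^\lambda(J)$ like $X_t(J)$, but allowing only intervals $I$ on which $f\le\lambda$. Let $\mathcal H(D,\lambda,r)$ be the event that
$$\int_{\lambda+(nD)^{-1/2}}^\infty X_t^\lambda(J)\frac{dt}t\le b\log\frac{2KD}{|J|}+r\quad\text{for all }J\subset[-KD,KD].$$
For $\frac12\le\lambda\le1$ and $nD\ge1$,
$$P(\mathcal H(D,\lambda,r)^c)\le Ce^{-cr}. \tag{4.2}$$
To see this, note that the complement of $\mathcal H$ is preserved when points are added. A Poisson variable of mean $n$ is at least $n$ with probability at least $\frac12$. So we lose at most a factor $2$ by passing to a Poisson process of intensity $nf$. On $[f\le\lambda]$, that process is dominated by one of rate $n\lambda$. Now rescale and apply Theorem 3.1 with $T=2Kn\lambda D\ge nD$.

**Lemma 4.2.** *Let $\frac12\le\lambda\le1$ and $1\le r\le nD/(52K)^2$. Suppose $f\ge\lambda-(nD)^{-1/2}$ on an interval $A\subset[-KD,KD]$ of length $D$. Outside an event of probability $Ce^{-cr}$, the following holds. If $\hat J\subset[-KD,KD]$, and either $\hat\epsilon\ge D/3$ or $f\le\lambda$ within distance $D/3$ of $\hat J$, then*
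$$\hat\epsilon\ge De^{-C_2r}\qquad\text{and}\qquad\hat h\le1+e^{C_2r}(nD)^{-1/2}.$$
*The constants depend only on $a$, $b$ and $K$.*

*Proof:* Put $\rho=(r/nD)^{1/2}$, and work on $\mathcal G(D,\rho)\cap\mathcal H(D,\lambda,r)$. There $\hat h\le1+\rho\max(D/\hat\epsilon,1)$. So it is enough to prove the first inequality, and we may assume $\hat\epsilon<D/3$.

Let $t_1=\lambda-13K\rho\ge\frac14$. Let $t_2$ be the largest $t$ with $|I_t|\ge D/3$, or $0$ if there is none, and let $t_3=\max(t_1,t_2)$. There is an interval $B$ of length at least $D/3$ such that $X_t(\hat J)\le X_t(B)$ for all $t\le t_3$. If $t_2\ge t_1$, take $B=I_{t_2}$. Otherwise take the middle third of $A$ and use Lemma 4.1.

For $t>t_3$, the set $I_t$ is empty or lies within distance $D/3$ of $\hat J$. Hence $X_t(\hat J)=X_t^\lambda(\hat J)$, and also
$$X_t(\hat J)\le nD(\lambda-t_1)+\rho nD\le C\rho nD .$$
Use the last bound below the level $\lambda+\rho$, and $\mathcal H$ above it. With (2.2), this gives
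$$a\log\frac D{3\hat\epsilon}\le\int_{t_3}^\infty X_t(\hat J)\frac{dt}t\le C\rho^2nD+b\log\frac{2KD}{\hat\epsilon}+r .$$
Thus $(a-b)\log(D/\hat\epsilon)\le Cr$. This completes the proof.

Call a bounded positive sequence $w_n$ *admissible* if $nw_n\to\infty$ and $f\ge h-O((nw_n)^{-1/2})$ on some interval of length $w_n$. Every bounded unimodal density has an admissible sequence, since $nw_n$ may tend to infinity as slowly as we please.

**Theorem 4.1.** *Let $a>a_*$ and let $f$ be bounded and unimodal. For every admissible sequence,*
$$w_n/\hat\epsilon=O_P(1)\qquad\text{and}\qquad(\hat h-h)_+=O_P\big((nw_n)^{-1/2}\big).$$
*Moreover $\hat h\to h$ in probability. If $f$ is continuous, then $\sup|\hat f-f|\to0$ in probability.*

*Proof:* Let $\lambda(D)=\sup\{\lambda:|[f\ge\lambda]|\ge D\}$. Then $f\ge\lambda(D)$ on an interval of length $D$ inside $[-D,D]$, and $f\le\lambda(D)$ outside $[-D,D]$. Fix $D_0>0$ with $\lambda(D_0)\ge\frac12$. After multiplying $w_n$ by a small constant, we may assume that $w_n\le D_0$ and $\lambda(w_n)\ge1-(nw_n)^{-1/2}$.

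Let $\hat d=\max\{|x|:x\in\hat J\}$. By Lemma 2.2 there is $K\ge4$ such that $\hat d\le KD_0/2$ with probability tending to one.

Fix $r\ge1$. Apply Lemma 4.2 at each scale $D=2^jw_n\le D_0$, $j\ge0$, with $r$ replaced by
$$r_j=r+\frac{j\log2}{2C_2}.$$
Take $\lambda=1$ for $j=0$, and $\lambda=\lambda(D)$ for $j\ge1$. The restriction on $r_j$ holds for large $n$. The exceptional probabilities sum to at most $Ce^{-cr}$.

If $\hat d\le Kw_n$, the conditions on $\hat J$ hold at $j=0$. Otherwise $KD/2<\hat d\le KD$ at one of the other scales. At that scale, either $\hat\epsilon\ge D/3$, or all points within $D/3$ of $\hat J$ lie outside $[-D,D]$. So the conditions hold again. In every case,
$$\hat\epsilon\ge w_ne^{-C_2r}\qquad\text{and}\qquad\hat h\le1+e^{C_2r}(nw_n)^{-1/2}.$$
This proves the two bounds. With Lemma 2.2, they give $\hat h\to1$ in probability.

Now let $f$ be continuous, hence uniformly continuous, and let $\eta>0$. Apply Lemma 2.2 i to the sets $[f\ge t+\eta]$ for $t=\eta,2\eta,\dots$. With probability tending to one, $\hat f\ge f-2\eta$ everywhere and $\hat h<1+\eta$.

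Suppose that on this event $\hat f(x)>f(x)+4\eta$ for some $x$. Then $f(x)<1-3\eta$, and unimodality gives $\hat f\ge f(x)+\eta$ between $0$ and $x$. So $\hat f\ge f+\eta/2$ on an interval whose length depends only on $\eta$ and $f$. By Lemma 2.2 ii, this has probability tending to zero. This completes the proof.

**Theorem 4.2.** *Let $a>a_*$ and let $f$ be bounded and unimodal.*

i. *Suppose that, for some positive $\beta,c_1,c_2$ and all $x$ near $M$, we have $h-f(x)\ge c_1|x-M|^\beta$ on both sides of $M$ and $h-f(x)\le c_2|x-M|^\beta$ on at least one side. Let $w_n=n^{-1/(2\beta+1)}$. Then*
$$\max_{x\in\hat J}|x-M|=O_P(w_n),\qquad w_n/\hat\epsilon=O_P(1),\qquad\hat h-h=O_P(w_n^\beta).$$

ii. *If $[f=h]$ has positive length, then $1/\hat\epsilon=O_P(1)$ and $\hat h-h=O_P(n^{-1/2})$.*

*Proof:* In case ii, let $w_n$ be the length of $[f=1]$. In both cases $w_n$ is admissible. By Theorem 4.1, it remains to show that $\hat d=O_P(w_n)$ and to bound $\hat h$ from below. In case ii, the bound on $\hat d$ follows from Lemma 2.2.

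In case i, let $D$ be small and put $s=c_1(D/4)^\beta\le\frac12$. Then $f\le1-s$ outside $(-D/4,D/4)$. Choose $K\ge4$, independent of $D$, such that with $D'=D/K$ we have $f\ge1-s/16$ on $[0,D']$ or on $[-D',0]$. Let $B$ be the middle third of that interval. Put
$$\rho=\frac s{192K},\qquad r=\frac{nD's^2}{1024},$$
and suppose that $r$ exceeds a large constant. We show that $D/2<\hat d\le D$ is impossible on $\mathcal G(D',\rho)\cap\mathcal H(D',1-s,r)$.

Assume it holds. For $t\le1-s/8$, Lemma 4.1 gives $X_t(\hat J)\le X_t(B)$ and $X_t(B)\ge nD's/64$.

Next let $t\ge1-s/4$, and let $I\supset\hat J$ meet $(-D/4,D/4)$. Then $|I|\ge D'$, and at least a third of $I$ lies outside $(-D/4,D/4)$. Hence
$$Z_t(I)\le n|I|(s/4-s/3+\rho)<0 .$$
So $X_t(\hat J)=X_t^{1-s}(\hat J)$ for $t\ge1-s/4$. Since $1-s/4\ge1-s+(nD')^{-1/2}$, we obtain
$$Q(\hat J)-Q(B)\le b\log\frac{2D}{\hat\epsilon}+r-\int_{1-s/4}^{1-s/8}X_t(B)\frac{dt}t\le b\log\frac{2D}{\hat\epsilon}-r .$$
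By (2.2), the left side is at least $a\log(2D/\hat\epsilon)-a\log6K$. As $\hat\epsilon\le2D$ and $a>b$, this is a contradiction.

Thus $P(D/2<\hat d\le D)\le C\exp(-cnD^{2\beta+1})$ for all small $D$. Since $\hat d\to0$ in probability, summing over $D=2^jw_n$ gives $\hat d=O_P(w_n)$.

Finally, in either case, take $D=w_n$, and take $K$ so large that $\hat d\le KD$ with high probability. Apply Lemma 4.1 with $\lambda=1-O((nD)^{-1/2})$ and $\rho=(r/nD)^{1/2}$, where $r$ is a large constant. Put $t_1=\lambda-12K\rho$. Since $X_t(\hat J)=0$ for $t>\hat h$, the inequality $\hat h<t_1$ implies
$$a\log6K\ge Q(B)-Q(\hat J)\ge\int_{\hat h}^{t_1}X_t(B)\frac{dt}t\ge\frac{nD(t_1-\hat h)^2}8 .$$
Hence $(1-\hat h)_+=O_P((nw_n)^{-1/2})$. This completes the proof.

**5. Peaking when $a<a_*$.** By Theorem 3.2, a given interval holding many observations almost always contains a peak that is worth its penalty. But $\hat J$ is selected by the data, and a union bound over its possible positions would not give $\hat k=O_P(1)$. Instead we redraw the observations inside a cell. The chance that the cell lies in a flat top turns out to be far smaller than the chance that it contains an endpoint of $\hat J$, and there are only two endpoints.

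For a configuration $\xi$ of $k$ points in $[0,1]$ and a constant $C_3$, put $\mu_k=k+C_3\sqrt k$ and
$$\Gamma(\xi)=\sup_{J\subset[0,1]}\big\{G(J,\mu_k)+a\log(|J|/32)\big\},\qquad U(\xi)=\sup_g\sum_{y\in\xi}\log g(y),$$
where $g$ ranges over the monotone densities on $[0,1]$. Call $\xi$ *flat* if $\Gamma(\xi)\le0$. Call it *peaked* if $\Gamma(\xi)>U(\xi)$ and both halves of $[0,1]$ contain points of $\xi$. Put $\zeta_k=k^{-1/2}\log k$.

**Lemma 5.1.** *Let $1<a<a_*$. There are $\delta>0$ and $k_1$, depending only on $a$ and $C_3$, with the following property. If $k\ge k_1$ points are drawn independently from a density $\pi$ on $[0,1]$ with $\sup\pi\le(1+\zeta_k)\inf\pi$, then*
$$P(\xi\text{ is flat})\le e^{-k^{\delta/2}}P(\xi\text{ is peaked}).$$

*Proof:* First let $\pi$ be uniform. Fix $b\in(a,a_*)$ and $\delta>0$ with $(b-a)(1-\delta)>a\delta$. Divide $[0,1]$ into $m=\lfloor k^\delta\rfloor$ equal bins, and call a bin full if it has at least $\mu_k/m$ points.

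If the number of points is Poisson with mean $k$, the bins are full independently, each with probability tending to $\frac12$. The event that fewer than $m/4$ bins are full is preserved when points are removed. So for exactly $k$ points it has probability at most $2e^{-cm}$.

Given the counts, apply Theorem 3.2 in each full bin, with $d=\lfloor\log(k/mk_0)/\log R\rfloor$. One success gives, for large $k$,
$$\Gamma(\xi)\ge(b-a)d\log R-a\log(32m)>0 .$$
Therefore
$$P(\xi\text{ is flat})\le2e^{-cm}+(1-p)^{m/4}\le Ce^{-ck^\delta}. \tag{5.1}$$

Next let $j=\lfloor a\rfloor+1$ and $w=k^{-(j+3)/(j-a)}$. With probability $w^j$, the first $j$ points fall in $J=[\frac12,\frac12+w]$. In that case
$$\Gamma(\xi)\ge j\log\frac j{\mu_kw}-j+a\log\frac w{32}\ge3\log k-C .$$
These $j$ points add at most $j\log3$ to $U$.

For the others we use a theorem of Groeneboom and Pyke [6]: if $\hat g$ is the maximum likelihood decreasing density for $l$ uniform points, then $\big(l\int_0^1(\hat g-1)^2-\log l\big)/\sqrt{3\log l}$ is asymptotically standard normal. The log likelihood of $\hat g$ is $l\int\hat g\log\hat g\le l\int(\hat g-1)^2$. Increasing densities are treated by symmetry. So, with conditional probability tending to one, $U(\xi)\le2\log k+j\log3$ and both halves are occupied. Hence
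$$P(\xi\text{ is peaked})\ge k^{-C}. \tag{5.2}$$

For general $\pi$, both $\int\pi^2$ and $\int\pi^{-1}$ are at most $1+\zeta_k^2$. By the Cauchy–Schwarz inequality, the probability of an event under either law is at most $e^{(\log k)^2/2}$ times the square root of its probability under the other. With (5.1) and (5.2), this completes the proof.

**Theorem 5.1.** *Let $1<a<a_*$. Let $f$ be unimodal, and Hölder continuous of some order $\alpha>0$ on the interior of its support. Then $\hat k=O_P(1)$, and*
$$\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}P\big(\hat h>(1+\eta)h\big)=1 .$$

*Proof:* A *cell* is a closed dyadic interval. Almost surely, no observation is an endpoint of a cell. Call a cell $A$ *$k$-level* if $\sup_Af\le(1+\zeta_k)\inf_Af$.

We first find a level cell inside $\hat J$ when $\hat k$ is large. Let $I\subset\hat J$ have length at least $\hat\epsilon/32$, and put $\mu=n\hat h|I|$. If $N=N(I)$ exceeds $\mu$, raising $\hat f$ on $I$ to $N/(n|I|)$ increases (2.1) by
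$$N\log(N/\mu)-N+\mu\ge(N-\mu)^2/(2\hat k).$$
By maximality this is at most $a\log32$. So $N(I)\le n\hat h|I|+C\hat k^{1/2}$.

Choose a power of two, $\ell$, with $\hat\epsilon/32<\ell\le\hat\epsilon/16$. Then $\hat J$ contains at least fifteen consecutive cells of length $\ell$. Discard the first and the last. Apply the bound above to each remaining cell and to the two pieces of $\hat J$ beside it. This shows that its count is within $C\hat k^{1/2}$ of $n\hat h\ell$.

Among the remaining cells there are three consecutive ones on whose union $f$ is monotone. Let $A$ be the middle one, and let $k=N(A)$. If $\hat k$ exceeds a constant, then, with $C_3$ depending only on $a$,
$$k\ge\hat k/64\qquad\text{and}\qquad n\hat h|A|\le k+C_3\sqrt k=\mu_k .$$
Both neighbors of $A$ then contain observations, so $A$ lies in the interior of the support.

We claim that, outside an event of probability tending to zero, $A$ is $k$-level whenever $k$ exceeds a constant. By Lemma 2.2, we may assume that $\hat h\ge\frac12$ and that $f\ge\frac12$ on $A$. If $k\le n^{\alpha/(\alpha+1)}$, the oscillation of $f$ on $A$ is at most $C(k/n)^\alpha\le C/k$, which suffices. For larger $k$, use the standard fact that, with probability tending to one,
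$$|N(I)-nF(I)|\le C\big(\sqrt{N(I)\log n}+\log n\big)\quad\text{for all intervals }I.$$
On $A$, the density $f$ lies between its averages over the two neighbors. Their ratio is at most $1+C\sqrt{(\log n)/k}\le1+\zeta_k$. This proves the claim.

Now fix a cell $A$ and an integer $k\ge k_1$ such that $A$ is $k$-level. Let $\mathcal O(A,k)$ be the event that $N(A)=k$ and that some unimodal $g$ has the following two properties:

1. $J_g\supset A$, $\ |J_g|\le32|A|$, and $n|A|\max g\le\mu_k$.
2. $g$ maximizes $\Lambda$ among the unimodal functions that are constant on the interior of $A$.

Let $\xi_A$ be the observations in $A$, rescaled to $[0,1]$. The event $\mathcal O(A,k)$ depends only on $N(A)$ and the observations outside $A$. Given these, $\xi_A$ is a sample of the kind treated in Lemma 5.1. Therefore
$$P\big(\mathcal O(A,k),\ \xi_A\text{ flat}\big)\le e^{-k^{\delta/2}}P\big(\mathcal O(A,k),\ \xi_A\text{ peaked}\big). \tag{5.3}$$

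On $\mathcal O(A,k)$ we may build a peak on top of $g$ inside $A$. By (2.1) and property 1,
$$\Lambda(\hat f)\ge\Lambda(g)+\Gamma(\xi_A). \tag{5.4}$$
Suppose $A$ contains no endpoint of $\hat J$. Then $\hat f$ is monotone on $A$. Replacing it there by its average preserves unimodality, the integral and the modal interval, and lowers $\Lambda$ by at most $U(\xi_A)$. By property 2, $\Lambda(\hat f)\le\Lambda(g)+U(\xi_A)$. Comparing this with (5.4), we see that $\xi_A$ is not peaked.

Thus the event on the right of (5.3) implies that $A$ contains an endpoint of $\hat J$. For a fixed $k$, two distinct cells for which this event occurs cannot be nested, since each holds exactly $k$ observations and has both halves occupied. So at most four of these events occur together. Summing over the $k$-level cells,
$$\sum_AP\big(\mathcal O(A,k),\ \xi_A\text{ flat}\big)\le4e^{-k^{\delta/2}}.$$

For the cell found in the first part of the proof, $\mathcal O(A,k)$ holds with $g=\hat f$, and then $\xi_A$ is flat by (5.4). Hence, for every sufficiently large $m$,
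$$\limsup_{n\to\infty}P(\hat k\ge64m)\le4\sum_{k\ge m}e^{-k^{\delta/2}}.$$
This proves that $\hat k=O_P(1)$.

It follows that $\hat\epsilon=\hat k/(n\hat h)\to0$ in probability. By Lemma 2.2, for each $t<1$ we then have $\hat f\ge t$ somewhere outside $\hat J$, with probability tending to one. On this event, (2.3) gives
$$\hat h\ge t\,(1+a/\hat k).$$
Since $\hat k=O_P(1)$ and $t<1$ is arbitrary, this completes the proof.

**6. Summary.** We have chosen the length of the modal interval in Wegman's estimate by maximizing $\epsilon^aL_n(\epsilon)$. For $a>3\sqrt3/2$, the height of the estimate is consistent for every bounded unimodal density. If the density falls from its mode like $|x-M|^\beta$, the mode and the height are estimated at the rates $n^{-1/(2\beta+1)}$ and $n^{-\beta/(2\beta+1)}$, without knowledge of $\beta$. For $1<a<3\sqrt3/2$, the peak remains for every unimodal density that is Hölder continuous on the interior of its support. Both arguments need a strict inequality, so neither decides the case $a=3\sqrt3/2$.

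**REFERENCES**

[1] Abramson, J. and Pitman, J. (2011). "Concave majorants of random walks and related Poisson processes," *Combin. Probab. Comput.* 20, 651–682.

[2] Arias-Castro, E., Qiao, W. and Zheng, L. (2022). "Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity," *Electron. J. Statist.* 16, 2774–2795.

[3] Bickel, P.J. and Fan, J. (1996). "Some problems on the estimation of unimodal densities," *Statist. Sinica* 6, 23–45.

[4] Birgé, L. and Massart, P. (2007). "Minimal penalties for Gaussian model selection," *Probab. Theory Related Fields* 138, 33–73.

[5] Dümbgen, L. and Spokoiny, V.G. (2001). "Multiscale testing of qualitative hypotheses," *Ann. Statist.* 29, 124–152.

[6] Groeneboom, P. and Pyke, R. (1983). "Asymptotic normality of statistics based on the convex minorants of empirical distribution functions," *Ann. Probab.* 11, 328–345.

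[7] Kingman, J.F.C. (1975). "The first birth problem for an age-dependent branching process," *Ann. Probab.* 3, 790–801.

[8] Kulikov, V.N. and Lopuhaä, H.P. (2006). "The behavior of the NPMLE of a decreasing density near the boundaries of the support," *Ann. Statist.* 34, 742–768.

[9] Meyer, M.C. (2001). "An alternative unimodal density estimator with a consistent estimate of the mode," *Statist. Sinica* 11, 1159–1174.

[10] Polonik, W. (1998). "The silhouette, concentration functions and ML-density estimation under order restrictions," *Ann. Statist.* 26, 1857–1877.

[11] Robertson, T. (1967). "On estimating a density which is measurable with respect to a σ-lattice," *Ann. Math. Statist.* 38, 482–493.

[12] Shorack, G.R. and Wellner, J.A. (1986). *Empirical Processes with Applications to Statistics*, Wiley, New York.

[13] Shoung, J.-M. and Zhang, C.-H. (2001). "Least squares estimators of the mode of a unimodal regression function," *Ann. Statist.* 29, 648–665.

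[14] Sun, J. and Woodroofe, M. (1996). "Adaptive smoothing for a penalized NPMLE of a non-increasing density," *J. Statist. Plann. Inference* 52, 143–159.

[15] Wegman, E.J. (1969). "Maximum likelihood estimation of a unimodal density function," Institute of Statistics Mimeo Series No. 608, Univ. of North Carolina. Also *Ann. Math. Statist.* 41 (1970), 457–471.

[16] Woodroofe, M. and Sun, J. (1993). "A penalized maximum likelihood estimate of f(0+) when f is non-increasing," *Statist. Sinica* 3, 501–515.
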